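\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}
\newcommand{\FMM}[4]{\ensuremath{\langle #1{\times}#2{\times}#3{:}#4\rangle}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}

\title{Multiplying $4{\times}4$ matrices with $48$ multiplications over rings with an exceptional unit, and a rational \FMM{4}{4}{6}{72} algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

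\begin{document}
\maketitle

\begin{abstract}
Dumas, Pernet and Sedoglavic showed that two $4{\times}4$ matrices can be multiplied with $48$ non-commutative multiplications over any ring containing an inverse of~$2$.
We prove that it is enough for the ring to contain an \emph{exceptional unit}, that is, an element~$\lambda$ such that $\lambda$ and $1-\lambda$ are both invertible. As usual, products by constants are not counted.

The element $\lambda$ need not be central. Consequently, over \emph{every} ring and for every $d\geq2$, a product of $4d{\times}4d$ matrices reduces to $48$ products of $d{\times}d$ matrices by additions and subtractions alone. For instance, $8{\times}8$ matrices can be multiplied with $336$ multiplications and integer coefficients. The case $d=1$ over the integers remains open.

The same construction multiplies a $4{\times}4$ matrix by a $4{\times}6$ matrix with $72$ multiplications over any ring containing an inverse of~$2$. The best earlier bound known to us is~$73$. Both algorithms come from a cycle of projectors, and their proofs need no computer calculation.
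\end{abstract}

\section{Introduction}
Two levels of Strassen's algorithm~\cite{strassen} multiply $4{\times}4$ matrices over any ring with $49$ multiplications. This count was lowered to $47$ in characteristic~$2$ in~\cite{alphatensor}, and to $48$ over the complex numbers in~\cite{alphaevolve} (see also~\cite{kaporin}). Dumas, Pernet and Sedoglavic~\cite{dps} then found a point with coefficients in $\Z[1/2]$ in the isotropy orbit of the algorithm of~\cite{alphaevolve}.

Later work has kept the inverse of~$2$. The number of linear operations went down from $315$ to $204$ in~\cite{dpsst}, and $201$ is announced in~\cite{sidebottom}. Li, Wang and Hu~\cite{lwh} placed the algorithm in a one-parameter family defined over $\Z[1/2,t,t^{-1}]$. Moran, Schwartz and Yuan~\cite{msy} proved that its orbit has no integer point, and attempts to lift the schemes of rank~$47$ from characteristic~$2$ have failed (see~\cite[\S~3.2]{perminov}). Thus, to our knowledge, $49$ was still the best count over rings in which $2$ is neither zero nor invertible.

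We obtain the following results.
\begin{itemize}
\item There is a \FMM{4}{4}{4}{48} algorithm over any ring containing an element $\lambda$, central or not, such that $\lambda$ and $1-\lambda$ are invertible (Theorem~\ref{thm:48}). The choice $\lambda=-1$ gives the hypothesis of~\cite{dps}. The Eisenstein integers are one of the new cases.
\item Over every ring, including $\Z$ and $\Z/2^{64}\Z$, a product of $4d{\times}4d$ matrices with $d\geq 2$ reduces to $48$ products of $d{\times}d$ matrices, with integer coefficients (Theorem~\ref{thm:blocks}). This yields an integer \FMM{8}{8}{8}{336} algorithm. The count $336$ follows from~\cite{dps} when $2$ is invertible, but the best integer count known to us was~$343$.
\item There is a \FMM{4}{4}{6}{72} algorithm over any ring containing an inverse of~$2$ (Theorem~\ref{thm:72}). The best earlier bound known to us, over any field, is~$73$~\cite{km,alphaevolve}.
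\end{itemize}
These results concern multiplication counts and coefficient rings. We do not improve the numbers of linear operations quoted above.

Section~\ref{sec:framework} fixes the model and recalls the aggregation identity on which the construction rests. Section~\ref{sec:cycles} turns a suitable cycle of $n$ projectors into a \FMM{4}{4}{n}{12n} algorithm. Section~\ref{sec:48} gives a cycle of length four, and Section~\ref{sec:integer} derives the integer recursion from it. Section~\ref{sec:72} gives a cycle of length six. Finally, Section~\ref{sec:orbit} shows that no isotropy removes the exceptional unit from our decompositions of rank~$48$.

\section{Bilinear algorithms with constants in a subring}\label{sec:framework}
\subsection{The model}
Rings are associative and have an identity. Throughout, $R$ is a ring and $\cO$ is a commutative subring of~$R$, whose elements are called \emph{constants}. They are not assumed to commute with the other elements of~$R$.

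\begin{definition}\label{def:algorithm}
An \FMM{l}{m}{n}{r} algorithm over $R$ with constants in $\cO$ takes $A$ in $R^{l\times m}$ and $B$ in $R^{m\times n}$, and forms $r$ products $m_t=L_t(A)\cdot L'_t(B)$. Here $L_t(A)$ is a sum of terms $\alpha a_{ij}\beta$, and $L'_t(B)$ is a sum of terms $\beta b_{jh}$. Every entry of $AB$ must be a sum of terms $\gamma m_t$. All the coefficients $\alpha,\beta,\gamma$ lie in $\cO$ and are independent of $A$ and~$B$.
\end{definition}

When $\cO$ is central, this is the usual notion of a non-commutative bilinear algorithm: a decomposition over $\cO$ of the matrix multiplication tensor into $r$ rank-one tensors. We need non-central constants only in Section~\ref{sec:integer}, where they are integer matrices acting on blocks.

\subsection{Aggregating two products}
Pan's aggregation technique~\cite{pan} merges several products into one and then corrects the unwanted terms. We use it in the following small form.

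\begin{example}\label{ex:three}
For $a_0,a_1,x,y_0,y_1$ in $R$, consider
\[
m_1=a_1(x+y_1),\qquad m_0=a_0(x-y_0),\qquad m=(a_1-a_0)x.
\]
Then $m_1-m_0-m=a_1y_1+a_0y_0$. Moreover, $m_1$ and $m_0$ are the products $a_1x$ and $a_0x$, up to the errors $a_1y_1$ and $-a_0y_0$. So three multiplications replace four, provided that the errors can be removed at no cost.
\end{example}

Triples of products of this kind occur in the algorithms of Strassen~\cite{strassen} and of Hopcroft and Kerr~\cite{hk}. Agarwal~\cite[Theorem~4.3]{agarwal} showed that the $48$ left factors in the family of~\cite{lwh} split into $16$ linearly dependent triples. The construction below was found by studying these triples in the formulas of~\cite{dps}.

We will apply Example~\ref{ex:three} to two columns $x$ and $y$ at a time, in such a way that the errors add up to $(MA+AN)y$ for constant matrices $M$ and~$N$. Such an error is free to remove. The term $ANy$ is cancelled by changing the input~$x$, and the term $MAy$ is a linear function of the output~$Ay$. This will answer the following question.

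\begin{question}
Can the count of $48$ multiplications be reached over rings in which $2$ is neither zero nor invertible?
\end{question}

\section{Cycles of projectors encoding the matrix product}\label{sec:cycles}
The indices $s,i,j$ now range over $\{0,1\}$, and we put $\varepsilon_1=1$ and $\varepsilon_0=-1$. For an idempotent matrix $E$, we write $E^{[1]}=E$ and $E^{[0]}=I-E$. If $\cO^4=L\oplus L'$, we write $\pr(L,L')$ for the idempotent with image $L$ and kernel~$L'$. Thus
\begin{equation}\label{eq:complement}
\pr(L,L')+\pr(L',L)=I.
\end{equation}

\subsection{Admissible triples}
A \emph{frame} $e=(e_0,e_1)$ is a basis of the column space $\cO^2$. Its dual basis of rows is $(e_0^*,e_1^*)$, and its projector is $[e]=e_1e_1^*$, so that $[e]^{[s]}=e_se_s^*$. Two frames $e$ and $f$ are \emph{transverse} if the four constants $e_s^*f_j$ are units of~$\cO$. This relation is symmetric: the matrix $(f_j^*e_s)$ is the inverse of the $2{\times}2$ matrix $(e_s^*f_j)$, so its entries are units by the adjugate formula.

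\begin{definition}
A triple $(E,F,G)$ of $4{\times}4$ matrices over $\cO$ is \emph{admissible} if there are a matrix $\Gamma$ in $\mathrm{GL}_4(\cO)$ and frames $(e,f,g)$, with $e$ and $f$ transverse, such that
\[
E=\Gamma([e]\otimes I)\Gamma^{-1},\qquad
F=\Gamma([f]\otimes I)\Gamma^{-1},\qquad
G=\Gamma(I\otimes[g])\Gamma^{-1}.
\]
\end{definition}

In particular, the first and third members of an admissible triple commute. Having chosen $\Gamma$ and the frames, we attach to the triple the following columns, rows and units:
\begin{equation}\label{eq:data}
\begin{aligned}
w_{si}&=\Gamma(e_s\otimes g_i),&\quad
w^*_{si}&=(e_s^*\otimes g_i^*)\Gamma^{-1},&\quad
\alpha_{sj}&=(e_s^*f_{1-j})^{-1},\\
z_{ji}&=\Gamma(f_{1-j}\otimes g_i),&
z^*_{ji}&=(f_{1-j}^*\otimes g_i^*)\Gamma^{-1},&
\beta_{sj}&=(f_{1-j}^*e_s)^{-1}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:projectors}
These data satisfy
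\begin{align}
w_{si}w^*_{si}&=E^{[s]}G^{[i]},\label{eq:joint}\\
\textstyle\sum_i z_{ji}\,\alpha_{sj}\,w^*_{si}&=\pr\bigl(\ker F^{[j]},\ker E^{[s]}\bigr),\label{eq:left}\\
\textstyle\sum_i w_{si}\,\beta_{sj}\,z^*_{ji}&=\pr\bigl(\im E^{[s]},\im F^{[j]}\bigr).\label{eq:right}
\end{align}
\end{lemma}
\begin{proof}
By conjugation we may assume that $\Gamma=I$. Both sides of~\eqref{eq:joint} are then $e_se_s^*\otimes g_ig_i^*$.

Since $\sum_i g_ig_i^*=I$, the left side of~\eqref{eq:left} is $(\alpha_{sj}f_{1-j}e_s^*)\otimes I$. By the choice of $\alpha_{sj}$, its first factor is idempotent. The image of this factor is $\cO f_{1-j}=\ker(f_jf_j^*)$ and its kernel is $\cO e_{1-s}=\ker(e_se_s^*)$.

In the same way, the left side of~\eqref{eq:right} is $(\beta_{sj}e_sf_{1-j}^*)\otimes I$, and its first factor is idempotent with image $\cO e_s$ and kernel $\cO f_j$.
\end{proof}

\subsection{A link with twelve multiplications}\label{sec:link}
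A \emph{link} consists of two admissible triples: a left triple $(Q,Q',Q'')$ and a right triple $(P,P'',P')$. Note the order of the primes in the latter. We rename their data~\eqref{eq:data} as follows.
\begin{itemize}
\item From the left triple we take $u_{si}=w_{si}$, $u^*_{si}=w^*_{si}$, the columns $p_{ji}=z_{ji}$ and the units~$\alpha_{sj}$.
\item From the right triple we take $v_{sj}=w_{sj}$, $v^*_{sj}=w^*_{sj}$, the rows $q_{ij}=z^*_{ij}$ and the units~$\beta_{si}$.
\end{itemize}
The inputs of the link are a matrix $A$ in $R^{4\times4}$ and two columns $x,y$ in $R^4$. With $a_{sij}=u^*_{si}Av_{sj}$, the link computes the $8+4$ products
\begin{align}
m_{sij}&=a_{sij}\cdot\bigl(\beta_{si}\,q_{ij}x+\varepsilon_s\,v^*_{sj}y\bigr),\label{eq:aggregate}\\
m_{ij}&=\bigl(\alpha_{1j}\,a_{1ij}\,\beta_{1i}-\alpha_{0j}\,a_{0ij}\,\beta_{0i}\bigr)\cdot\bigl(q_{ij}x\bigr),\label{eq:correction}
\end{align}
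and returns the two columns
\begin{equation}\label{eq:outputs}
\xi=\sum_{s,i,j}u_{si}\,m_{sij},\qquad
\eta=\sum_{i,j}p_{ji}\bigl(\alpha_{1j}m_{1ij}-\alpha_{0j}m_{0ij}-m_{ij}\bigr).
\end{equation}

\begin{lemma}\label{lem:link}
The outputs of the link are
\[
\eta=Y(A)\,y\qquad\text{and}\qquad \xi=X(A)\,x+\bigl(QA-A(I-P)\bigr)y,
\]
where
\begin{align}
Y(A)&=\sum_{s,j}\pr\bigl(\ker {Q'}^{[j]},\ker Q^{[s]}\bigr)\,A\,P^{[s]}{P'}^{[j]},\label{eq:Y}\\
X(A)&=\sum_{s,i}Q^{[s]}{Q''}^{[i]}\,A\,\pr\bigl(\im P^{[s]},\im {P''}^{[i]}\bigr).\label{eq:X}
\end{align}
\end{lemma}
\begin{proof}
As in Example~\ref{ex:three}, the terms containing $x$ cancel in
\[
\alpha_{1j}m_{1ij}-\alpha_{0j}m_{0ij}-m_{ij}=\sum_s\alpha_{sj}\,a_{sij}\,v^*_{sj}y.
\]
Therefore
\[
\eta=\sum_{s,j}\Bigl(\sum_i p_{ji}\alpha_{sj}u^*_{si}\Bigr)A\,\bigl(v_{sj}v^*_{sj}\bigr)\,y.
\]
This is $Y(A)y$, by~\eqref{eq:left} for the left triple and~\eqref{eq:joint} for the right triple. Next,
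\[
\xi=\sum_{s,i}\bigl(u_{si}u^*_{si}\bigr)A\Bigl(\sum_j v_{sj}\beta_{si}q_{ij}\Bigr)x
+\sum_s\varepsilon_s\Bigl(\sum_i u_{si}u^*_{si}\Bigr)A\Bigl(\sum_j v_{sj}v^*_{sj}\Bigr)y.
\]
The first sum is $X(A)x$, by~\eqref{eq:joint} for the left triple and~\eqref{eq:right} for the right triple. By~\eqref{eq:joint}, the matrix applied to $y$ in the second sum is
\[
QAP-(I-Q)A(I-P)=QA-A(I-P).
\]
No constant has been moved past an entry of $A$, $x$ or $y$, so the computation holds whether or not $\cO$ is central.
\end{proof}

\subsection{Closing the cycle}
Let $n\geq4$ be even, and take the indices $k$ and $h$ in $\Z/n\Z$. Put
\[
k'=k+(-1)^k,\qquad k''=k-(-1)^k.
\]
Both maps are involutions. They satisfy $(k+1)'=k''+1$ and $(k+1)''=k'+1$.

\begin{definition}
An \emph{admissible cycle} of length $n$ is a family $(E_k)_{k\in\Z/n\Z}$ of $4{\times}4$ matrices over $\cO$ such that every triple $T_k=(E_k,E_{k'},E_{k''})$ is admissible.
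\end{definition}

\begin{proposition}\label{prop:cycle}
An admissible cycle of length $n$ gives a \FMM{4}{4}{n}{12n} algorithm over $R$ with constants in~$\cO$.
\end{proposition}
\begin{proof}
Let link $k$ have left triple $T_k$ and right triple $T_{k+1}$. With $Q_k=E_k$ and $P_k=E_{k+1}$, these triples are
\[
T_k=(Q_k,Q_{k'},Q_{k''}),\qquad T_{k+1}=(P_k,P_{k''},P_{k'}),
\]
in agreement with the notation of Section~\ref{sec:link}. Let $X_k$ and $Y_k$ be the maps~\eqref{eq:X} and~\eqref{eq:Y} of link~$k$.

Write $b_h$ for the columns of $B$. We regard link $k$ as joining columns $k$ and $k+1$. It shares its odd column with link $k'$ and its even column with link~$k''$. The algorithm has four steps.
\begin{enumerate}
\item For even $h$, set $x_h=b_h+(I-P_{h-1})b_{h-1}+(I-P_h)b_{h+1}$.
\item Run each link $k$ on $A$, with $(x,y)=(x_k,b_{k+1})$ if $k$ is even and $(x,y)=(x_{k+1},b_k)$ if $k$ is odd. Call its outputs $\xi_k$ and~$\eta_k$.
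\item For odd $h$, set $c_h=\eta_{h-1}+\eta_h$.
\item For even $h$, set $c_h=\xi_{h-1}+\xi_h-Q_{h-1}c_{h-1}-Q_hc_{h+1}$.
\end{enumerate}
This has the form required by Definition~\ref{def:algorithm} and uses $12n$ multiplications. It remains to prove that $c_h=Ab_h$ for all~$h$.

The matrices $P_k$ and $P_{k'}$ commute, being the first and third members of $T_{k+1}$. Exchange the names of $s$ and $j$ in the formula~\eqref{eq:Y} for $Y_{k'}$. Then~\eqref{eq:complement} gives
\begin{align*}
Y_k(A)+Y_{k'}(A)
&=\sum_{s,j}\Bigl(\pr\bigl(\ker Q_{k'}^{[j]},\ker Q_k^{[s]}\bigr)+\pr\bigl(\ker Q_k^{[s]},\ker Q_{k'}^{[j]}\bigr)\Bigr)A\,P_k^{[s]}P_{k'}^{[j]}\\
&=A\sum_{s,j}P_k^{[s]}P_{k'}^{[j]}=A.
\end{align*}
Likewise, $Q_k$ and $Q_{k''}$ commute, and
\begin{align*}
X_k(A)+X_{k''}(A)
&=\sum_{s,i}Q_k^{[s]}Q_{k''}^{[i]}\,A\Bigl(\pr\bigl(\im P_k^{[s]},\im P_{k''}^{[i]}\bigr)+\pr\bigl(\im P_{k''}^{[i]},\im P_k^{[s]}\bigr)\Bigr)\\
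&=\sum_{s,i}Q_k^{[s]}Q_{k''}^{[i]}\,A=A.
\end{align*}
If $h$ is odd, then $h'=h-1$, and links $h-1$ and $h$ both receive $y=b_h$. Lemma~\ref{lem:link} gives $c_h=Ab_h$.

If $h$ is even, then $h''=h-1$, and links $h-1$ and $h$ both receive $x=x_h$. Lemma~\ref{lem:link} gives
\begin{align*}
\xi_{h-1}+\xi_h
&=Ax_h+\bigl(Q_{h-1}A-A(I-P_{h-1})\bigr)b_{h-1}+\bigl(Q_hA-A(I-P_h)\bigr)b_{h+1}\\
&=Ab_h+Q_{h-1}Ab_{h-1}+Q_hAb_{h+1}.
\end{align*}
We already know that $c_{h\pm1}=Ab_{h\pm1}$, so the last step of the algorithm yields $c_h=Ab_h$.
\end{proof}

Each of our two cycles is generated by a single matrix.

\begin{lemma}\label{lem:generator}
Let $n\geq4$ be even, let $e$ and $f$ be transverse frames, and let $S$ in $\mathrm{GL}_4(\cO)$ satisfy
\begin{equation}\label{eq:S}
S^{n/2}=I,\qquad S([e]\otimes I)S^{-1}=I\otimes[e],\qquad S(I\otimes[f])S^{-1}=[f]\otimes I.
\end{equation}
Then $E_{2t}=S^t([e]\otimes I)S^{-t}$ and $E_{2t+1}=S^t([f]\otimes I)S^{-t}$ define an admissible cycle of length~$n$.
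\end{lemma}
\begin{proof}
The first condition makes $E_k$ depend only on $k$ modulo~$n$. The other two say that $E_2=I\otimes[e]$ and $E_{-1}=I\otimes[f]$. Hence
\[
T_0=\bigl([e]\otimes I,\ [f]\otimes I,\ I\otimes[f]\bigr),\qquad
T_1=\bigl([f]\otimes I,\ [e]\otimes I,\ I\otimes[e]\bigr).
\]
These triples are admissible, with frames $(e,f,f)$ and $(f,e,e)$. The triples $T_{2t}$ and $T_{2t+1}$ are their conjugates by $\Gamma=S^t$.
\end{proof}

\section{A \texorpdfstring{\FMM{4}{4}{4}{48}}{<4x4x4:48>} algorithm from an exceptional unit}\label{sec:48}
An element $\lambda$ of a ring is an \emph{exceptional unit} if $\lambda$ and $1-\lambda$ are invertible. The subring
\[
\cO_\lambda=\Z\bigl[\lambda,\lambda^{-1},(1-\lambda)^{-1}\bigr]
\]
generated by these three elements is commutative.

\begin{theorem}\label{thm:48}
Let $R$ be a ring containing an exceptional unit $\lambda$, not necessarily central. There is a \FMM{4}{4}{4}{48} algorithm over $R$ with constants in~$\cO_\lambda$.
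\end{theorem}
\begin{proof}
Let $e$ be the standard frame of $\cO_\lambda^2$, and let
\begin{equation}\label{eq:frames}
f_0=\begin{bmatrix}1\\1\end{bmatrix},\quad
f_1=\begin{bmatrix}1\\\lambda\end{bmatrix},\qquad
f_0^*=\frac{1}{1-\lambda}\begin{bmatrix}-\lambda&1\end{bmatrix},\quad
f_1^*=\frac{1}{1-\lambda}\begin{bmatrix}1&-1\end{bmatrix}.
\end{equation}
The displayed rows are dual to the columns, so $f$ is a frame. Each $e_s^*f_j$ equals $1$ or $\lambda$, so $e$ and $f$ are transverse. Let $S$ exchange the two factors of $\cO_\lambda^2\otimes\cO_\lambda^2$. Then $S^2=I$, and $S(M\otimes N)S^{-1}=N\otimes M$ for all $2{\times}2$ matrices $M,N$ over~$\cO_\lambda$. Thus~\eqref{eq:S} holds with $n=4$. Lemma~\ref{lem:generator} and Proposition~\ref{prop:cycle} complete the proof.
\end{proof}

Table~\ref{tab:data} lists the coefficients. Substituting them in \eqref{eq:aggregate}--\eqref{eq:outputs} and in the four steps of Proposition~\ref{prop:cycle} gives the algorithm explicitly.

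\begin{table}[ht]
\[
\begin{array}{c|cccc}
 & w_{si} & z_{ji} & (\alpha_{sj}) & (\beta_{sj})\\ \hline
\rule{0pt}{4.5ex}T_{2t} & S^t(e_s\otimes f_i) & S^t(f_{1-j}\otimes f_i)
& \begin{bmatrix}1&1\\ \lambda^{-1}&1\end{bmatrix}
& (1-\lambda)\begin{bmatrix}1&-\lambda^{-1}\\ -1&1\end{bmatrix}\\[3ex]
T_{2t+1} & S^t(f_s\otimes e_i) & S^t(e_{1-j}\otimes e_i)
& (1-\lambda)\begin{bmatrix}1&-\lambda^{-1}\\ -1&1\end{bmatrix}
& \begin{bmatrix}1&1\\ \lambda^{-1}&1\end{bmatrix}
\end{array}
\]
\caption{The data~\eqref{eq:data} for the frames~\eqref{eq:frames}. The rows $w^*_{si}$ and $z^*_{ji}$ form the bases dual to the columns $w_{si}$ and $z_{ji}$. The rows of the $2{\times}2$ matrices are indexed by~$s$.}\label{tab:data}
\end{table}

\begin{example}
If $2$ is invertible, then $\lambda=-1$ is a central exceptional unit, and we recover the bound of~\cite{dps}. Theorem~\ref{thm:48} also gives ordinary tensor decompositions with $48$ terms over the following commutative rings.
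\begin{itemize}
\item The Eisenstein integers $\Z[\zeta]$, where $\zeta(1-\zeta)=1$.
\item The real quadratic ring $\Z[\varphi]$, where $\varphi=(1+\sqrt5)/2$ and $\varphi(1-\varphi)=-1$.
\item Every commutative local ring whose residue field has more than two elements: take any $\lambda$ whose residue is neither $0$ nor~$1$. This includes the Galois rings of degree at least two over $\Z/2^m\Z$.
\end{itemize}
\end{example}

\section{A recursion with integer coefficients}\label{sec:integer}
The ring $\Z$ has no exceptional unit. However, it is a classical fact that its matrix rings of size at least two have one. Since Theorem~\ref{thm:48} allows non-central constants, it applies to them.

\begin{theorem}\label{thm:blocks}
Let $d\geq2$. Over every ring, the product of two $4d{\times}4d$ matrices can be computed with $48$ products of $d{\times}d$ matrices, together with additions and subtractions. The reduction is bilinear, with integer coefficients that do not depend on the ring.
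\end{theorem}
\begin{proof}
Let $\Lambda_d$ be the companion matrix of $\chi(t)=t^d-t+1$. Then $\det\Lambda_d=\pm\chi(0)=\pm1$ and $\det(I-\Lambda_d)=\chi(1)=1$. So $\Lambda_d$ and $I-\Lambda_d$ have inverses with integer entries, and $\Lambda_d$ defines an exceptional unit of $R=R_0^{d\times d}$ for every ring~$R_0$.

View $4d{\times}4d$ matrices over $R_0$ as $4{\times}4$ matrices over $R$, and apply Theorem~\ref{thm:48}. Every constant is a fixed integer matrix. Multiplying a block by it, on either side, only forms integer linear combinations of the entries of the block.
\end{proof}

\begin{corollary}
For every $\ell\geq1$, there are bilinear algorithms with integer coefficients that multiply square matrices of order $2\cdot4^\ell$ with $7\cdot48^\ell$ multiplications, and of order $4^\ell$ with $49\cdot48^{\ell-1}$ multiplications. For these orders $N$, they use $O(N^{\log_448})$ ring operations and no division. In particular, there is an \FMM{8}{8}{8}{336} algorithm over every ring.
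\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:blocks} recursively until the order is $2$ or~$4$. Finish with one or two levels of Strassen's algorithm, which use $7$ or $49$ multiplications.

All the block sizes $d$ that occur are even. We may therefore replace $\Lambda_d$ by the block diagonal matrix made of $d/2$ copies of~$\Lambda_2$. Each constant is then block diagonal, with $2{\times}2$ integer blocks independent of~$d$, and applying it costs $O(d^2)$ additions and subtractions. The total cost satisfies $C(N)=48\,C(N/4)+O(N^2)$, which gives the stated bound.
\end{proof}

\section{A rational \texorpdfstring{\FMM{4}{4}{6}{72}}{<4x4x6:72>} algorithm}\label{sec:72}
When $\lambda=-1$, the two conjugation conditions in~\eqref{eq:S} also have a solution of order three.

\begin{theorem}\label{thm:72}
Over any ring containing an inverse of $2$, a $4{\times}4$ matrix can be multiplied by a $4{\times}6$ matrix with $72$ non-commutative multiplications. The coefficients lie in $\Z[1/2]$.
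\end{theorem}
\begin{proof}
Take $\lambda=-1$, so that $\cO_\lambda$ is the central subring generated by $1/2$. For the standard frame $e$ and the frame $f$ of~\eqref{eq:frames}, we have
\[
[e]=\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad
[f]=\frac{I-J}{2},\quad\text{where}\quad J=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\]
Write $e_{ij}=e_i\otimes e_j$. Let $S$ be the permutation matrix that fixes $e_{00}$ and maps
\[
e_{10}\mapsto e_{11}\mapsto e_{01}\mapsto e_{10}.
\]
Then $S^3=I$.

The matrix $[e]\otimes I$ is the coordinate projector on $\{e_{10},e_{11}\}$. Its conjugate by $S$ is the coordinate projector on $\{e_{11},e_{01}\}$, which is $I\otimes[e]$.

The matrix $I\otimes J$ is the permutation $(e_{00}\ e_{01})(e_{10}\ e_{11})$. Its conjugate by $S$ is the permutation $(e_{00}\ e_{10})(e_{11}\ e_{01})$, which is $J\otimes I$. Hence $S(I\otimes[f])S^{-1}=[f]\otimes I$.

Thus~\eqref{eq:S} holds with $n=6$. Lemma~\ref{lem:generator} and Proposition~\ref{prop:cycle} give an algorithm with $12\cdot6=72$ multiplications.
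\end{proof}

The coefficients are again those of Table~\ref{tab:data}, now with $\lambda=-1$, with this matrix $S$, and with $t$ in $\{0,1,2\}$.

\section{Coefficient rings along the isotropy orbit}\label{sec:orbit}
In~\cite{dps}, complex coefficients were removed by an isotropy. We now check that the same method cannot shrink the coefficient ring of Theorem~\ref{thm:48}. The tool is the trace test of Moran, Schwartz and Yuan~\cite[\S~3.2]{msy}.

Let $K$ be a field and let $\lambda$ be in $K\setminus\{0,1\}$. Write the decomposition $\cT_\lambda$ given by Theorem~\ref{thm:48} as
\[
AB=\sum_{t=1}^{48}\tr(M_tA)\,\tr(N_tB)\,O_t,\qquad M_t,N_t,O_t\in K^{4\times4}.
\]
Two decompositions are \emph{equivalent} if they differ by an isotropy~\cite{degroote}
\[
(M_t,N_t,O_t)\mapsto(VM_tU^{-1},\,WN_tV^{-1},\,UO_tW^{-1}),\qquad U,V,W\in\mathrm{GL}_4(K),
\]
and by rescaling the three factors of each term with scalars of product one. Reordering the terms, or permuting and transposing the factors, does not change the coefficient ring, so we ignore these symmetries.

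\begin{proposition}
The decomposition $\cT_\lambda$ is equivalent to one with coefficients in a subring $\cO$ of $K$ if and only if $\cO$ contains~$\cO_\lambda$.
\end{proposition}
\begin{proof}
The coefficients of $\cT_\lambda$ lie in $\cO_\lambda$, which proves one direction. For the other, put $H_t=O_tN_tM_t$. An equivalence conjugates all the $H_t$ by~$U$. The traces $\tr(H_tH_{\tilde t})$ are therefore invariant and must lie in~$\cO$.

Fix a link, with the notation of Section~\ref{sec:link}. Let $h$ be its even column and $\bar h$ its odd column. For each of its products, $N_t$ is supported on the rows $h,h\pm1$, and $O_t$ is supported on the columns $\bar h,\bar h\pm1$. So only the indices $h$ and $\bar h$ contribute to $O_tN_t$. The four steps of the algorithm give these rows and columns:
\[
\begin{array}{c|cccc}
 &\text{row $h$ of }N_t&\text{row $\bar h$ of }N_t&\text{column $h$ of }O_t&\text{column $\bar h$ of }O_t\\ \hline
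\rule{0pt}{2.6ex}m_{sij}&\beta_{si}q_{ij}&\varepsilon_sv^*_{sj}+\beta_{si}q_{ij}(I-P)&u_{si}-\varepsilon_s\alpha_{sj}Qp_{ji}&\varepsilon_s\alpha_{sj}p_{ji}\\
m_{ij}&q_{ij}&q_{ij}(I-P)&Qp_{ji}&-p_{ji}
\end{array}
\]
From~\eqref{eq:data} we have
\[
\beta_{si}q_{ij}v_{sj}=1,\qquad (I-P)v_{sj}=(1-s)v_{sj},\qquad \alpha_{sj}Q^{[s]}p_{ji}=u_{si}.
\]
For the product $m_{sij}$ we have $M_t=v_{sj}u^*_{si}$, and
\[
O_tN_tv_{sj}=u_{si}-\varepsilon_s\alpha_{sj}Qp_{ji}+s\,\alpha_{sj}p_{ji}=\alpha_{sj}p_{ji}
\]
for both values of~$s$. Its matrix $H_t$ is thus $H_{sij}=\alpha_{sj}p_{ji}u^*_{si}$. For the product $m_{ij}$ we have $M_t=\sum_s\varepsilon_s\alpha_{sj}\beta_{si}v_{sj}u^*_{si}$ and $O_tN_t\beta_{si}v_{sj}=\varepsilon_sQ^{[s]}p_{ji}$. Its matrix $H_t$ is thus $\sum_su_{si}u^*_{si}={Q''}^{[i]}$.

In link $0$, this gives $H_{sij}=(\alpha_{sj}f_{1-j}e_s^*)\otimes f_if_i^*$. In link $1$, the product $m_{00}$ gives the matrix $H=I\otimes e_0e_0^*$. By~\eqref{eq:frames},
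\[
\tr(H_{000}H_{101})=\lambda,\qquad
\tr(H_{001}H_{100})=\lambda^{-1},\qquad
\tr(H_{010}H)=(1-\lambda)^{-1}.
\]
Hence $\cO$ contains $\cO_\lambda$.
\end{proof}

In particular, the complex decompositions $\cT_\zeta$ and $\cT_\varphi$ have no rational point in their orbits. They are therefore not equivalent to the decomposition of~\cite{alphaevolve,dps}.

\section{Conclusion}
A count of $48$ multiplications for $4{\times}4$ matrices does not require an inverse of~$2$. Two transverse frames suffice, and they exist as soon as the ring has an exceptional unit. Blocks of size at least two always supply such a unit, so the recursion with $48$ block products is available over every ring. When $2$ is invertible, a longer cycle of the same links gives the bound $72$ for the format $4{\times}4{\times}6$.

We have not found a \FMM{4}{4}{4}{48} algorithm with scalar integer coefficients, and Section~\ref{sec:orbit} shows that no complex $\cT_\lambda$ is equivalent to one. We also do not know whether the inverse of $2$ can be removed from Theorem~\ref{thm:72}. Lastly, the linear parts of the new algorithms have not been optimized, and the methods of~\cite{dpsst} could be applied to them.

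\end{document}
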